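# Matrix Completion with the Trace Norm in Polynomial Time: Nearly Tight Limits from Noisy Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Shamir and Shalev-Shwartz showed that $O(t\sqrt n)$ observed entries suffice to compete with $n\times n$ matrices of trace norm $t$, for any sampling distribution and any bounded Lipschitz loss. This covers non-convex problems, such as fitting a sigmoid of the matrix. We ask how much of the guarantee can be achieved in polynomial time. Suppose that learning parity with noise (LPN) in dimension $k$ has security $2^{k^\gamma}$ for some $\gamma>1/2$. We show that at $t=n$, every efficient agnostic learner for the sigmoid model then needs $n^{2-o(1)}$ entries, whatever kind of matrix it outputs.

We also study the best excess risk that can be guaranteed efficiently for all Lipschitz losses. Given $s$ entries, where $t\ge\sqrt n$ and $tn^{1/2+\delta}\le s\le n^2/2$ for a fixed $\delta>0$, a convex relaxation attains $O(t/(\sqrt s\log n))$. Against matrices with bounded entries, it attains $O(\log(1+t/\sqrt s)/\log n)$. If LPN has security $2^{\Omega(k/\log k)}$, both rates are optimal in polynomial time up to a factor $O((\log\log n)^2)$.

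**Keywords:** matrix completion, trace-norm regularization, transductive learning, computational lower bounds, learning parity with noise

## 1. Introduction

In matrix completion, a learner sees some entries of a matrix and must predict others. A standard benchmark is the best matrix whose trace norm is at most $t$. For $n\times n$ matrices, the typical scale is $t=n$. With $s$ observations and a Lipschitz loss, an excess risk of
$$\rho=t/\sqrt s$$
is easy to obtain: memorize the observations and predict zero elsewhere. At $t=n$, this bound says nothing until $s$ is comparable to the size of the matrix.

Shamir and Shalev-Shwartz (2014) proved that empirical risk minimization needs only $O(t\sqrt n)$ observations. They did so in four settings: a bounded loss, a bounded transfer function applied to the matrix, a bound on the entries, and transductive sampling. This sample size is statistically optimal (Hazan et al., 2012).

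However, these guarantees do not address running time. None of them assumes convexity, and the first two settings lead naturally to non-convex problems, since a bounded convex function on the line is constant. The sigmoid model, which performs best in that paper's experiments, is one example. It is natural to hope that a suitable relaxation would give the same guarantees efficiently.

In this paper, we show that it cannot, provided that learning parity with noise (LPN) is hard. All our lower bounds are conditional on LPN, in forms stated in Section 3. They allow the learner to output any matrix.

First, we consider the sigmoid model, and more generally any fixed, efficiently computable, non-degenerate bounded loss. Under a subexponential LPN assumption, efficient learning at $t=n$ takes $n^{2-o(1)}$ observations. Thus memorization already has the optimal exponent.

Second, we find the polynomial-time rates for the worst Lipschitz loss, up to doubly logarithmic factors. Efficient learners can beat the memorization bound by a factor of $\log n$ and, under a nearly exponential LPN assumption, by essentially no more. Bounding the entries replaces $\rho$ by $\log(1+\rho)$, but the rate remains logarithmic in $n$. Table 1 summarizes these results.

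| Setting | Rademacher bound of Shamir and Shalev-Shwartz | Polynomial-time excess risk |
|---|---|---|
| Bounded loss (their Theorems 2 and 3) | $\sqrt{t\sqrt n/s}$ | $\min\{1,\rho/\log n\}$ |
| Bounded entries (their Theorem 4) | $\sqrt{t\sqrt n/s}$ | $\log(1+\rho)/\log n$ |
| Transductive (their Theorem 6) | $t\sqrt n/s$ | $\rho/\log n$ |

*Table 1: Worst-case rates over 1-Lipschitz losses, for $t\ge\sqrt n$ and $tn^{1/2+\delta}\le s\le n^2/2$. The last column is attained unconditionally. It is optimal up to $O((\log\log n)^2)$ if LPN has security $2^{\Omega(k/\log k)}$.*

Section 2 fixes notation, and Section 3 presents the assumptions and the example behind our lower bounds. Section 4 treats bounded models, and Section 5 gives the matching rates. In Section 6 we show that the clipped absolute loss is almost as hard as the worst loss in the transductive model. Related work, proofs and open questions are in Sections 7, 8 and 9.

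## 2. Setting

The target $X$ is an arbitrary $n\times n$ matrix of labels. Predicting $w\in\mathbb R$ at an entry with label $y$ costs $\ell(w,y)\ge0$. Lipschitz conditions refer to the first argument. We write $\|\cdot\|_{tr}$, $\|\cdot\|_{sp}$ and $\|\cdot\|_F$ for the trace, spectral and Frobenius norms, and $J$ for the all-ones matrix. Logarithms are natural unless a base is shown.

For $b\in\{1,\infty\}$, the comparison class is
$$\mathcal W_{t,b}=\{W:\ \|W\|_{tr}\le t,\ \max_{i,j}|W_{ij}|\le b\}.$$
A model $\phi\circ W$, which applies a transfer function $\phi$ to each entry, is handled by absorbing $\phi$ into the loss.

We consider two sampling models.

- In the *inductive* model, the learner sees $X$ at $s$ independent locations drawn from a distribution $\mathcal D$. The risk of a matrix $W$ is $L(W)=\mathbb E_{(i,j)\sim\mathcal D}\,\ell(W_{ij},X_{ij})$.
- In the *transductive* model, a known set $S$ of $2s$ distinct locations is split uniformly into a training half and a test half. The learner's risk is its average test loss. For a fixed $W$, we let $L(W)$ be its average loss on $S$, which is also its expected test loss.

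The *excess risk* is the learner's expected risk minus $\min_{W\in\mathcal W_{t,b}}L(W)$.

The parameters $t=t(n)$ and $s=s(n)$ are positive integers known to the learner. An *efficient learner* is a randomized algorithm that can evaluate $\ell$, runs in time $\mathrm{poly}(n)$, and outputs any matrix. A loss is *efficiently computable* if it can be evaluated in polynomial time to any inverse-polynomial accuracy. Our lower bounds hold even if the learner knows $\mathcal D$ and is designed for the loss in question.

## 3. Noisy Parities and the Trace Norm

In the LPN problem, a secret $\alpha$ is drawn uniformly from $\{0,1\}^k$. One receives independent pairs
$$(\beta,\ \langle\alpha,\beta\rangle+\nu\bmod 2),$$
where $\beta\in\{0,1\}^k$ is uniform and $\nu$ is a Bernoulli$(\eta)$ bit. The task is to distinguish these pairs from uniformly random ones.

We call an integer sequence $k=k(n)$, with $\log n\le k\le n$, **hard** if for every fixed $\eta\in(0,1/2)$, circuits of size $\mathrm{poly}(n)$ that receive $n$ pairs have advantage $n^{-\omega(1)}$. Our theorems apply to any hard $k$.

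Say that LPN has *security* $F(k)$ if, for each fixed $\eta$ and all large $k$, circuits of size $F(k)$ have advantage at most $1/F(k)$. Three increasingly strong assumptions supply hard sequences.

- **(A)** Security $k^{\omega(1)}$. Then $\lceil n^c\rceil$ is hard for every $c\in(0,1)$.
- **(B)** Security $2^{k^\gamma}$ for some $\gamma\in(1/2,1)$. Then $\lceil\log^c n\rceil$ is hard for $1/\gamma<c<2$.
- **(C)** Security $2^{\Omega(k/\log k)}$. Then $\lceil\log n\,(\log\log n)^2\rceil$ is hard.

Assumption (A) is the usual cryptographic one, and (B) is used, for instance, by Yu et al. (2019). Assumption (C) says that the exponent in the algorithm of Blum et al. (2003) has the optimal order. Bangachev et al. (2024) use a running-time assumption of this strength.

**The example.** Suppose $s\le n^2/2$, and let $N=\lceil\sqrt{2s}\rceil\le\min\{n,2\sqrt s\}$. Draw independent uniform vectors $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N\in\{0,1\}^k$ and independent Bernoulli$(\eta)$ bits $\nu_{ij}$. On the top-left $N\times N$ block, set
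$$Z_{ij}=\langle\alpha_i,\beta_j\rangle\in\{0,\dots,k\},\qquad X_{ij}=(-1)^{Z_{ij}+\nu_{ij}}.\tag{1}$$
Set $X_{ij}=1$ elsewhere. Let $S$ be a fixed set of $2s$ locations in the block, and let $\mathcal D$ be uniform on $S$.

To an efficient learner, this block looks like independent coin flips. The remaining task is to find a matrix of small trace norm that predicts it. For this we use the max-norm (see Srebro and Shraibman, 2005),
$$\|M\|_{\max}=\min\Big\{\max_{i,j}\|u_i\|\,\|v_j\|:\ M_{ij}=\langle u_i,v_j\rangle\Big\}.$$
This is a norm, and $\|J\|_{\max}=1$. For $n_1\times n_2$ matrices, with $\odot$ denoting the entrywise product,
$$\|M\odot M'\|_{\max}\le\|M\|_{\max}\|M'\|_{\max},\qquad \|M\|_{tr}\le\sqrt{n_1n_2}\,\|M\|_{\max}.\tag{2}$$
The first inequality follows by tensoring the factor vectors, and the second from $\|UV^\top\|_{tr}\le\|U\|_F\|V\|_F$.

In our example $\|Z\|_{\max}\le k$. Moreover, any $N\times N$ matrix $W$, padded with zeros, satisfies
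$$\|W\|_{\max}\le\rho/2\quad\Longrightarrow\quad\|W\|_{tr}\le t.\tag{3}$$

## 4. A Lower Bound for Bounded Models

We begin with a fixed bounded loss. Subtracting a label-dependent constant does not change the excess risk, so we may assume that $\inf_w\ell(w,y)=0$ for each $y$. We call the loss *non-degenerate* if there are two labels, which we name $+1$ and $-1$, such that
$$\Delta:=\inf_w\big(\ell(w,1)+\ell(w,-1)\big)>0.$$
This only says that no prediction is nearly optimal for both labels.

**Theorem 1** *Let $k$ be hard, and let $\ell$ be a fixed, efficiently computable, non-degenerate loss with values in $[0,1]$, normalized as above. For every $\epsilon\in(0,1)$ there is a constant $C$ such that whenever*
$$s\le\min\big\{n^2/2,\ t^2k^{-C\sqrt k}\big\},$$
*there is a random instance with the following properties for all large $n$.*

1. *$\mathbb E\min_{W\in\mathcal W_{t,\infty}}L(W)\le\epsilon$.*
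2. *Every efficient learner has expected risk at least $\Delta/4-o(1)$ in the inductive model, and at least $\Delta/2-o(1)$ in the transductive model.*

Under (B), we have $k^{C\sqrt k}=n^{o(1)}$. At $t=n$, an efficient learner therefore needs $n^{2-o(1)}$ observations to guarantee excess risk $\Delta/8$. For a Lipschitz loss, empirical risk minimization needs only $O(n^{3/2})$.

The sigmoid model with squared error corresponds to $\ell(w,y)=(\tanh w-y)^2/4$, for which $\Delta=1/2$. Predicting zero everywhere has loss $1/4$. So in the transductive model, no efficient learner noticeably improves on a constant prediction, although a sigmoid model fits the data almost perfectly. Letting the learner predict ratings directly does not help, because every value in $[-1,1]$ is approximated by some $\tanh w$.

Non-uniform sampling is not the source of the difficulty. For even $n$, take $s=n^2/2$ and $t=\lceil nk^{C\sqrt k/2}\rceil$, which is $n^{1+o(1)}$ under (B). Then $\mathcal D$ is uniform on the whole matrix, and $n^{1+o(1)}$ observations suffice statistically (Srebro and Shraibman, 2005). Efficient learners still fail with $n^2/2$.

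## 5. Nearly Tight Rates for Lipschitz Losses

We now allow any 1-Lipschitz loss. Fix $\delta>0$, and consider the range
$$t\ge\sqrt n,\qquad tn^{1/2+\delta}\le s\le n^2/2,\tag{4}$$
in which the Rademacher bounds of Table 1 are polynomially small. Define
$$\psi(x)=x\quad\text{if }b=\infty,\qquad\qquad\psi(x)=\log(1+x)\quad\text{if }b=1.$$

**Theorem 2** *Let $k$ be hard, let $b\in\{1,\infty\}$, and assume (4). There is an efficiently computable 1-Lipschitz loss, depending on $t,s,k,b$, with the following property. In either model, every efficient learner has, for all large $n$, an instance on which its excess risk against $\mathcal W_{t,b}$ is at least*
$$\frac{\psi(\rho)}{32k}.$$
*If the loss must take values in $[0,1]$, the same holds with the bound $\frac1{32}\min\{1,\psi(\rho)/k\}$.*

Already under (A), this rules out improving the memorization bound by any factor $n^{c}$ with $c>0$ when $b=\infty$. Under (C), it is nearly matched by the following result, which needs no hardness assumption.

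**Theorem 3** *Let $b\in\{1,\infty\}$, and assume (4). In either model there is an efficient learner whose excess risk against $\mathcal W_{t,b}$, for every 1-Lipschitz loss and every instance, is at most*
$$C_\delta\,\frac{\psi(\rho)}{\log n},$$
*where $C_\delta$ depends only on $\delta$.*

The learner chooses a probability distribution over predictions at each entry, so its expected loss is linear in its variables. For each possible prediction, it constrains the trace norm of the matrix of probabilities. The main step is to show that every $W\in\mathcal W_{t,b}$ can be randomly rounded in a way that respects these constraints. Making the rounding $d$ times more accurate multiplies the trace norm by about $\exp(d)$, so we can afford $d$ of order $\log n$.

To illustrate the two theorems, take $t=n$ and assume (C). For bounded Lipschitz losses and a small constant excess risk, the efficient sample complexity is $n^2/\log^2n$, up to a factor $O((\log\log n)^4)$. Even with $s=\lfloor n^2/2\rfloor$ and bounded entries, the best efficient guarantee is $1/\log^{1+o(1)}n$.

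## 6. Does the Loss Have to Oscillate?

The loss used in Theorem 2 is a triangle wave, so one might suspect that familiar losses admit much better rates. Consider the absolute error of a clipped prediction, one of the measures reported by Shamir and Shalev-Shwartz (2014):
$$\ell(w,y)=\tfrac12|\phi(w)-y|,\qquad\phi(w)=\max\{-1,\min\{w,1\}\},\qquad y\in[-1,1].\tag{5}$$

**Theorem 4** *Let $k$ be hard, $s\le n^2/2$ and $\rho\ge4$. In the transductive model with the loss (5), every efficient learner has, for all large $n$, an instance on which its excess risk against $\mathcal W_{t,\infty}$ is at least*
$$\frac{c}{\sqrt k}\min\Big\{1,\frac\rho k\Big\},$$
*where $c>0$ is a universal constant.*

Under (C), and where (4) also holds, this is within a factor $\log^{1/2+o(1)}n$ of the upper bound for all bounded Lipschitz losses.

The benchmark here is the best *clipped* matrix. One can efficiently minimize the unclipped absolute error and clip afterwards, but the guarantee for that procedure is relative to the best unclipped matrix.

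## 7. Related Work

For convex losses and bounded entries, Hazan et al. (2012) efficiently attain the statistical rate, up to logarithms, even online. Hardt et al. (2014) and Chawin and Haviv (2025) prove hardness of finding a completion of prescribed low rank. Such results restrict the output, whereas ours concern prediction by any matrix. Gaps between statistical and efficient sample complexity are known for sparse halfspaces (Daniely et al., 2013). Bangachev et al. (2024) reduce noisy linear equations to tensor completion.

Our lower bounds follow the cryptographic approach of Kearns and Valiant (1994), and use several known ideas. The closest earlier result is that of Daniely (2016), who proves hardness of agnostically learning halfspaces by interpolating parity on its typical Hamming weights. Alman and Williams (2017) use such interpolation to show that Hadamard matrices are not rigid. Theorem 1 carries this idea over to the trace norm. Periodic transfer functions are a known source of hardness (Song et al., 2021). The grouping of coordinates in the proof of Theorem 2 appears in Blum et al. (2003) and Bangachev et al. (2024). Theorem 4 builds on the correlation between thresholds and parities used by Kalai et al. (2008).

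On the algorithmic side, polynomial approximation underlies the improper learners of Kalai et al. (2008) and Shalev-Shwartz et al. (2011). Xiang et al. (2021) analyze trace-norm estimation for matrices with smooth non-linear structure. Theorem 3 differs in covering arbitrary non-convex losses and the whole trace-norm ball, under any sampling distribution. Its proof uses the classical Fejér–Korovkin kernel, and the idea of Good (1953) that items seen once stand in for items not yet seen. To our knowledge, neither the upper nor the lower bounds in the last column of Table 1 were previously known.

## 8. Proofs

The upper bound uses the following estimate for random matrices.

**Theorem 5 (Latała, 2005)** *There is a universal constant $C$ such that every matrix $M$ with independent mean-zero entries satisfies*
$$\mathbb E\|M\|_{sp}\le C\Big(\max_i\big(\textstyle\sum_j\mathbb EM_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EM_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EM_{ij}^4\big)^{1/4}\Big).$$

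The lower bounds use hardness only through the next lemma.

**Lemma 6** *Let $k$ be hard, and fix $\eta\in(0,1/2)$. Let $\ell$ be an efficiently computable loss, possibly depending on $n$, with values in $[0,n]$ and with $\ell(w,1)+\ell(w,-1)\ge\Delta$ for all $w$. On the random instance (1), every efficient learner has expected risk at least $\Delta/4-n^{-\omega(1)}$ in the inductive model, and at least $\Delta/2-n^{-\omega(1)}$ in the transductive model.*

**Proof** Replace the rows of the block by uniform sign vectors, one at a time. A circuit that distinguishes two consecutive stages gives an LPN distinguisher with the same advantage. Indeed, take the vectors $\beta_j$ and the row in question from the LPN input, and generate all other rows independently given the $\beta_j$. Since $N\le n$, polynomial-size circuits have advantage $n^{-\omega(1)}$ in distinguishing the block from a uniform sign matrix.

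Consider the test that draws a training set and a test location, runs the learner, and accepts with probability equal to the test loss divided by $n$. It can be implemented in polynomial size to any inverse-polynomial accuracy. Hence the learner's expected risks on the two kinds of matrix differ by $n^{-\omega(1)}$.

On a uniform sign matrix, the expected loss at an unobserved location is at least $\Delta/2$. In the transductive model, the test location is always unobserved. In the inductive model, it is unobserved with probability $(1-\frac1{2s})^s\ge\frac12$. ∎

In each lower bound, we construct a matrix $W\in\mathcal W_{t,b}$ from the vectors $\alpha_i,\beta_j$, and compare $\mathbb EL(W)$ with Lemma 6. A gap in expectation gives at least that gap for some realization of $X$.

### 8.1 Proof of Theorem 1

Use the instance (1) with $\eta=\epsilon/3$. Choose constants $w_{+1},w_{-1}$ with $\ell(w_y,y)\le\epsilon/3$. Let
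$$I=\{z\in\{0,\dots,k\}:\ |z-k/4|\le\sqrt{k/\epsilon}\}.$$
Each $Z_{ij}$ is Binomial$(k,1/4)$, so Chebyshev's inequality gives $\Pr[Z_{ij}\notin I]\le3\epsilon/16$. Define
$$W_{ij}=\sum_{z\in I}w_{(-1)^z}\prod_{z'\in I\setminus\{z\}}\frac{Z_{ij}-z'}{z-z'}.$$
If $Z_{ij}\in I$ and $\nu_{ij}=0$, then $W_{ij}=w_{X_{ij}}$. In all other cases the loss is at most 1. Therefore
$$\mathbb EL(W)\le\epsilon/3+\eta+3\epsilon/16\le\epsilon.$$

Each matrix $(Z-z'J)/(z-z')$ has max-norm at most $2k$, and $|I|\le2\sqrt{k/\epsilon}+1$. By (2), for a suitable constant $C$,
$$\|W\|_{\max}\le\max_y|w_y|\cdot|I|\,(2k)^{|I|-1}\le\tfrac12k^{C\sqrt k/2}\le\rho/2.$$
So $\|W\|_{tr}\le t$ by (3), which proves the first claim. The second is Lemma 6. ∎

### 8.2 Proof of Theorem 2

Use the instance (1) with $\eta=1/10$. Note that (4) implies $n^{-1/2}\le\rho\le\sqrt n$. For $\theta>0$, define
$$\ell(w,1)=\operatorname{dist}(w,2\theta\mathbb Z),\qquad\ell(w,-1)=\operatorname{dist}(w,\theta+2\theta\mathbb Z).$$
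Both functions are 1-Lipschitz with values in $[0,\theta]$, and their sum is identically $\theta$.

Suppose that $Q$ is an integer matrix with $Q\equiv Z\pmod2$ and $\theta Q\in\mathcal W_{t,b}$. The loss of $\theta Q$ at $(i,j)$ is $\theta\nu_{ij}$, so $\mathbb EL(\theta Q)=\theta/10$. All our choices of $\theta$ will satisfy $1/\mathrm{poly}(n)\le\theta\le n$. By Lemma 6, the expected excess risk is then at least
$$\theta/4-\theta/10-n^{-\omega(1)}\ge\theta/8.$$
It remains to choose $Q$ and $\theta\ge\psi(\rho)/(4k)$.

*Case 1: $b=\infty$, or $b=1$ and $\rho\le4$.* Take $Q=Z$ and $\theta=\rho/(4k)$. The max-norm of $\theta Q$, and hence each of its entries, is at most $\rho/4$. So $\theta Q\in\mathcal W_{t,b}$ by (3). If a $[0,1]$-valued loss is required, replace $\theta$ by $\min\{1,\theta\}$.

*Case 2: $b=1$ and $\rho>4$.* Let $r=\lfloor\log_2\rho\rfloor$, so that $\frac12\log(1+\rho)\le r\le k$. Split the $k$ coordinates into $K=\lceil k/r\rceil$ groups of size at most $r$. Let $H^l_{ij}$ be $-1$ raised to the inner product of $\alpha_i$ and $\beta_j$ over group $l$.

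We can write $H^l_{ij}$ as the inner product of a row of a Hadamard matrix of order at most $2^r$, determined by $\alpha_i$, with a standard basis vector, determined by $\beta_j$. Hence $\|H^l\|_{\max}\le2^{r/2}\le\sqrt\rho$. Set
$$Q=\sum_{l=1}^K\frac{J-H^l}{2},\qquad\theta=\frac1K.$$
The entry $Q_{ij}$ counts the groups with odd inner product. Thus $Q\equiv Z\pmod2$, and $\theta Q$ has entries in $[0,1]$. Also $\|\theta Q\|_{\max}\le\sqrt\rho\le\rho/2$, so $\theta Q\in\mathcal W_{t,1}$. Finally, $1\ge\theta\ge r/(2k)\ge\log(1+\rho)/(4k)$. ∎

### 8.3 Proof of Theorem 3

We write $e=(i,j)$ for a location. Set
$$d=\lceil\tfrac\delta4\log n\rceil,\qquad\Lambda=\lceil\tfrac12\log_2n\rceil+1,\qquad T=15\Lambda^2t\exp(d).$$
Let $\mathcal G$ be the set of multiples of $1/d$ in $[-1,1]$. The set of candidate predictions is
$$A=\big\{g\cdot\min\{2^ht/n,\ b\}:\ g\in\mathcal G,\ h=0,\dots,2\Lambda-2\big\}.$$
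It contains 0, has $O(d\Lambda)$ elements, and lies in $[-4t,4t]$.

Let $\mathcal P$ be the set of families $P=(P^a)_{a\in A}$ of entrywise nonnegative $n\times n$ matrices such that
$$\sum_{a\in A}P^a=J,\qquad|a|\,\|P^a\|_{tr}\le T\quad\text{for all }a\in A.$$
We interpret $P^a_e$ as the probability of predicting $a$ at location $e$. The following lemma is proved in Subsection 8.4.

**Lemma 7** *For every $W\in\mathcal W_{t,b}$ there are $P\in\mathcal P$ and a nonnegative matrix $R$ with $\|R\|_F\le5t$ such that, for all $e$,*
$$\sum_aP^a_e\,|a-W_e|\le\frac{8\psi(R_e)}d.$$

**Training and test weights.** To treat both models together, we define training weights $\omega_e$, test weights $\tau_e$ and a normalization $s'$.

In the transductive model, let $s'=s$, and let $\omega$ and $\tau$ be the indicators of the training and test sets.

In the inductive model, let $s'=s/2$. Suppose for now that the learner draws a Poisson$(s')$ number of observations. The numbers $h_e$ of visits to the locations are then independent Poisson variables with means $\lambda_e=s'\mathcal D(e)$. Put
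$$\omega_e=\mathbf 1[h_e=1],\qquad\tau_e=\lambda_e\mathbf 1[h_e=0].$$

In both models, $\mathbb E\omega_e=\mathbb E\tau_e=:p_e$, with $0\le p_e\le1$ and $\sum_ep_e\le s'$. We claim that $\xi=\tau-\omega$ satisfies
$$\mathbb E\|\xi\odot M\|_{sp}=O(\sqrt n)\quad\text{for every fixed }M\in[-1,1]^{n\times n}.\tag{6}$$

In the inductive model, the $\xi_e$ are independent and centered. They satisfy $\mathbb E\xi_e^2=(\lambda_e^2+\lambda_e)\exp(-\lambda_e)\le1$ and $\mathbb E\xi_e^4=(\lambda_e^4+\lambda_e)\exp(-\lambda_e)\le6$. So (6) follows from Theorem 5.

In the transductive model, generate $\xi$ by drawing independent signs $\sigma_e$ on $S$ and flipping a uniformly chosen set of $|\sum_e\sigma_e|/2$ majority signs. Then $\mathbb E\|\xi-\sigma\|_F^2\le2\sqrt{2s}\le2n$. Applying Theorem 5 to $\sigma\odot M$ gives (6).

**The learner.** Define
$$G^a_e=\ell(a,X_e)-\ell(0,X_e),\qquad f_e(P)=\sum_aP^a_eG^a_e.$$
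The learner finds $\hat P\in\mathcal P$ that minimizes $\sum_e\omega_ef_e(P)$ to within an additive error of 1. This objective is linear and involves only observed labels. In the variables $(P^a)_{a\ne0}$, the convex set $\mathcal P$ lies in the unit cube and contains a cube of inverse-polynomial side. Its constraints are linear inequalities and trace-norm bounds, so the ellipsoid method finds $\hat P$ in polynomial time.

At an unobserved location $e$, the learner predicts $a$ with probability $\hat P^a_e$. At an observed location, it uses a grid search to minimize $\ell(w,X_e)$ over $|w|\le\min\{t,b\}$ to within $n^{-2}$.

**Analysis.** Let $W$ minimize $L$ over $\mathcal W_{t,b}$, and put $f^*_e=\ell(W_e,X_e)-\ell(0,X_e)$. Take $P$ and $R$ from Lemma 7. None of these depends on the sample. Observed locations contribute at most $n^{-2}$ to the excess risk, which is therefore at most
$$n^{-2}+\frac1{s'}\Big(\mathbb E\sum_e\tau_ef_e(\hat P)-\sum_ep_ef_e^*\Big).\tag{7}$$

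We split $\tau=\omega+\xi$. By the choice of $\hat P$, the Lipschitz condition and Lemma 7,
$$\mathbb E\sum_e\omega_ef_e(\hat P)\le1+\sum_ep_ef_e(P)\le1+\sum_ep_ef_e^*+\frac8d\sum_ep_e\psi(R_e).$$
The function $\psi$ is increasing and concave, with $\psi(0)=0$, and $\sum_ep_e^2\le s'$. The Jensen and Cauchy–Schwarz inequalities give
$$\frac1{s'}\sum_ep_e\psi(R_e)\le\psi\Big(\frac1{s'}\sum_ep_eR_e\Big)\le\psi\Big(\frac{5t}{\sqrt{s'}}\Big)\le8\psi(\rho).$$
For the other part, note that $|G^a_e|\le|a|$. Duality of the trace and spectral norms, together with (6), gives
$$\mathbb E\sum_e\xi_ef_e(\hat P)\le\sum_{a\ne0}\frac T{|a|}\,\mathbb E\|\xi\odot G^a\|_{sp}=O(|A|\,T\sqrt n).$$

The actual inductive learner has only $s$ observations. It draws the Poisson variable itself and uses that many observations. If the variable exceeds $s$, it outputs the zero matrix. By Chebyshev's inequality this has probability at most $2/s$. Since all the predictions described above lie in $[-4t,4t]$, the expected risk increases by at most $8t/s$.

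Substituting into (7), the excess risk is at most
$$\frac{64\psi(\rho)}d+O\Big(n^{\delta/4}\log^4n\cdot\frac{t\sqrt n}s\Big).$$
By (4), we have $t\sqrt n/s\le n^{-\delta}$. We also have $s\ge n^{1+\delta}$, so $t\sqrt n/s=\rho\sqrt{n/s}\le\rho n^{-\delta/2}$. Hence
$$t\sqrt n/s\le n^{-\delta/2}\min\{1,\rho\}\le2n^{-\delta/2}\psi(\rho),$$
and both terms are $O_\delta(\psi(\rho)/\log n)$. ∎

### 8.4 Proof of Lemma 7

We first round a single number, using probabilities that are low-degree polynomials in that number.

**Lemma 8** *For every integer $m\ge0$ there are polynomials $(q_g)_{g\in\mathcal G}$ of degree at most $m$ such that, for all $x\in[-1,1]$,*
$$q_g(x)\ge0,\qquad\sum_gq_g(x)=1,\qquad\sum_gq_g(x)\,|g-x|\le\frac\pi{m+2}+\frac1{2d}.$$
*The absolute values of the coefficients of each $q_g$ sum to at most $3^{m+1}$.*

**Proof** Let $c_l=\sin\frac{(l+1)\pi}{m+2}$. Let $\chi$ be a random angle with density proportional to $|\sum_{l=0}^mc_l\exp(\mathrm il\chi)|^2$, the Fejér–Korovkin kernel. This density is an even trigonometric polynomial of degree $m$. Since $c_{-1}=c_{m+1}=0$ and $c_{l-1}+c_{l+1}=2c_l\cos\frac\pi{m+2}$,
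$$\mathbb E\cos\chi=\frac{\sum_{l=0}^mc_lc_{l+1}}{\sum_{l=0}^mc_l^2}=\cos\frac\pi{m+2}.$$

For $x=\cos\zeta$, round $\cos(\zeta+\chi)$ to the nearest point of $\mathcal G$, and let $q_g(x)$ be the probability of obtaining $g$. As a function of $\zeta$, this is the convolution of an even function with the density. It is therefore an even trigonometric polynomial of degree at most $m$, and so a polynomial of degree at most $m$ in $x$. Moreover,
$$\mathbb E\big(\cos(\zeta+\chi)-\cos\zeta\big)^2\le\mathbb E(2-2\cos\chi)\le\frac{\pi^2}{(m+2)^2}.$$
Rounding adds at most $1/(2d)$ to the absolute error, which proves the error bound.

Finally, $|q_g|\le1$ on $[-1,1]$, so its coefficients in the Chebyshev basis have absolute value at most 2. By the three-term recurrence, the absolute values of the coefficients of the $l$th Chebyshev polynomial sum to at most $3^l$. The total is at most $2\sum_{l=0}^m3^l\le3^{m+1}$. ∎

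We now prove Lemma 7. Using the singular value decomposition, write $W_{ij}=\langle u_i,v_j\rangle$ with $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2\le t$.

Let $\mu_i$ be the smallest number of the form $2^h\sqrt{t/n}$, with $h\in\{0,\dots,\Lambda-1\}$, that is at least $\|u_i\|$. Then $\mu_i^2\le4\|u_i\|^2+t/n$, so $\sum_i\mu_i^2\le5t$. Define $\mu'_j$ from $v_j$ in the same way, and put $R_{ij}=\mu_i\mu'_j$. Thus $\|R\|_F\le5t$.

Grouping rows by $\mu_i$ and columns by $\mu'_j$ partitions the matrix into at most $\Lambda^2$ blocks. Fix a block, of size $n_1\times n_2$, and let $r$ be the common value of $R$ on it. The restriction of $W$ to the block has max-norm at most $r$, and $r\sqrt{n_1n_2}\le5t$. Set
$$r'=\min\{r,b\},\qquad\kappa=r/r'\ge1,\qquad m=\lfloor d/\log(3\kappa)\rfloor.$$
On this block, $W/r'$ has entries in $[-1,1]$ and max-norm at most $\kappa$. Using Lemma 8 with this $m$, define on the block
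$$P^{r'g}_e=q_g(W_e/r')\qquad(g\in\mathcal G),$$
and set all other $P^a_e$ to zero. This gives a probability distribution on $A$ at each location.

By (2), the restriction of each $P^a$ to the block has max-norm at most $3^{m+1}\kappa^m\le3\exp(d)$. It vanishes unless $|a|\le r$. So $|a|$ times its trace norm is at most
$$3\exp(d)\,r\sqrt{n_1n_2}\le15t\exp(d).$$
Summing over the blocks gives $|a|\,\|P^a\|_{tr}\le T$, so $P\in\mathcal P$.

The expected rounding error at a location of the block is at most
$$r'\Big(\frac\pi{m+2}+\frac1{2d}\Big)\le\frac{4r'\log(3\kappa)}d.$$
It remains to check that $r'\log(3\kappa)\le2\psi(r)$. If $r\le b$, the left side is $r\log3$, and $\psi(r)\ge r\log2$. If $r>b=1$, the left side is $\log(3r)\le2\log(1+r)$. ∎

### 8.5 Proof of Theorem 4

Use the instance (1) with $\eta=1/10$. For $y=\pm1$, the loss equals $(1-y\phi(w))/2$. By Lemma 6 with $\Delta=1$, every efficient learner has expected risk at least $1/2-n^{-\omega(1)}$.

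Let $m$ be the smallest odd integer with $m\ge24k/\rho$, and put $\theta=2/m$. Since $m\le24k/\rho+2$, we have $\theta\ge\frac1{13}\min\{1,\rho/k\}$. On the integers, the function $g(u)=\phi(-1+\theta u)$ satisfies
$$g(u+1)-2g(u)+g(u-1)=\theta\big(\mathbf 1[u=0]-\mathbf 1[u=m]\big).$$

Write $p_z=\Pr[Z_{ij}=z]$, and let $z$ maximize this probability. Chebyshev's inequality gives $p_z=\Omega(1/\sqrt k)$. Substitute $u=Z_{ij}-z$ above, multiply by $(-1)^u$, and take expectations. Because $m$ is odd, the right side becomes $\theta(p_z+p_{z+m})\ge\theta p_z$. Hence some $z'\in\{z-1,z,z+1\}$ satisfies
$$\big|\mathbb E\,(-1)^{Z_{ij}}g(Z_{ij}-z')\big|\ge\theta p_z/4.$$

Since $\phi$ is odd, one of the two matrices $W=\pm(-J+\theta(Z-z'J))$ has
$$\mathbb EL(W)\le\frac12-\frac{(1-2\eta)\theta p_z}8=\frac12-\frac{\theta p_z}{10}.$$
Its max-norm is at most $1+\theta(2k+1)\le1+\rho/4\le\rho/2$, so $\|W\|_{tr}\le t$ by (3). As $\theta p_z\ge1/\mathrm{poly}(n)$, the expected excess risk is at least $\theta p_z/20$ for large $n$. ∎

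## 9. Discussion

The statistical guarantees for the trace norm depend on the loss only through its Lipschitz constant and its range. Under the LPN assumptions above, guarantees of that strength and generality are out of reach in polynomial time. For the sigmoid model at $t=n$, the efficient sample complexity is $n^{2-o(1)}$. For general Lipschitz losses in the range (4), Theorems 2 and 3 determine the efficient rate up to doubly logarithmic factors.

These are worst-case results about agnostic learning, and they do not contradict the good empirical behavior of bounded models. In particular, if the labels are exactly $\phi\circ W$ for a monotone $\phi$, finding a consistent matrix is a convex feasibility problem.

One gap remains for the sigmoid itself. Under (C), at $t=n$ and small constant accuracy, its efficient sample complexity lies between $n^2/\exp(\log^{1/2+o(1)}n)$ and $O(n^2/\log^2n)$. We do not know which is closer to the truth.
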